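# A Direct Lyapunov Proof of Local Ultimate Boundedness for PD Controlled Bipedal Walking Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kolathaya's theorem on PD controlled walking. The setting is an underactuated biped with rigid impacts, whose hybrid zero dynamics has an exponentially stable periodic orbit transverse to the guard. We assume that the input matrix of the error dynamics has a positive definite symmetric part along this orbit. We then show that the orbit is locally exponentially ultimately bounded in the full order dynamics whenever the PD gains satisfy $\kappa k_d\le k_p\le k_d^2/\kappa$, where $\kappa$ is a constant of the robot and its gait. The ultimate bound is $O(1/k_d)$. These gains include the high-gain family of the original proof, and the matrix condition is weaker than the original one. The argument uses one explicit Lyapunov function for both leg-swing and foot-strike. It needs no closed loop Poincaré map, no comparison of trajectories or impact times, and no converse Lyapunov theorem.

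*Key words:* PD controllers; Walking; Hybrid zero dynamics; Lyapunov functions.

## 1 Introduction

Joint-level PD feedback is attractive in robotics because it requires no dynamic model. For fully actuated manipulators, its stability theory dates from the 1980s [9,12]. A walking robot adds two obstacles: some of its coordinates have no motor, and every foot-strike can amplify the tracking error.

Hybrid zero dynamics (HZD) [13] addresses both. One chooses outputs whose zero set is preserved by impacts, and designs an exponentially stable gait inside that set. The gait is then stable for the whole robot if the outputs are driven to zero quickly enough, by feedback linearization [7] or by a control Lyapunov function [1]. Both controllers use the model. A PD controller does not generally keep the outputs at zero, so the natural goal for it is convergence to a small neighborhood of the gait.

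Kolathaya [2, Theorem 2] obtained this conclusion for a transverse, exponentially stable gait, under nondegeneracy and positivity conditions on the outputs. The gains in that proof are $k_p=\epsilon^2$ and $k_d=k\epsilon$, with first $k$ and then $\epsilon$ large. We know of no other proof of the theorem. The later paper [3] studies PD tracking on finite intervals and for systems with kinetic symmetry.

The argument of [2] starts from four propositions on the model matrices and a Lyapunov function with a state dependent cross term. It compares trajectories by the Gronwall–Bellman inequality and controls impact times by the implicit function theorem in a function space. It then compares two Poincaré maps and applies a converse Lyapunov theorem. Finally, it returns to continuous time through an adaptation of [11, Theorem 1].

We replace this chain by a direct check of the function

$$
U=\max\{\,N^{1+\theta}Y,\ \ \gamma^{\theta}|p|,\ \ -\theta/N\,\}.
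$$

Here $\theta$ is a phase that runs from $0$ to $1$ during a step, $p$ is the deviation from the gait within the zero dynamics, and $Y$ measures the tracking error. The constants satisfy $\gamma<1<N$. Along the swing, $Y$ decays rapidly to a small residual, which more than offsets its growing weight. The variable $p$ hardly moves, and its weight decays. At an impact the roles are reversed: the weight of $Y$ drops, and $p$ contracts. The third term accounts for states that land slightly behind the start of the gait.

The ingredients have precedents. Outrunning the impacts by fast output convergence is the idea of [1,2,7]; see also [10], which works with average dwell times. The combined error $\dot e+ae$ used in $Y$ is that of Slotine and Li [8]. Lyapunov conditions for hybrid cycles in phase and transverse coordinates appear in Manchester [5]. Maxima of Lyapunov functions weighted by exponentials of clocks come from hybrid small-gain theory [4,6]. Our contribution is to combine these devices, with the phase as the clock, into a proof whose constants do not depend on the gains. No theorem from these papers is used.

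**Organization.** Section 2 describes the hybrid model and the gait. Section 3 derives the error dynamics and lists the assumptions. Section 4 states three lemmas and the main theorem, which are proved in Section 5. Section 6 shows by an example that some relation between the two gains is necessary.

## 2 Robot walking model and control

We use the model of [2].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|x\|_S$ for the distance from $x$ to a set $S$, and $\mathbf 1$ for an identity matrix. The letter $C$ denotes a positive constant that may change from line to line but never depends on the gains. We write $f\asymp g$ if $f\le Cg$ and $g\le Cf$.

### 2.1 Robot model

The configuration is $q=(q^u,q^a)$, with $l$ unactuated and $m$ actuated coordinates. All model data are smooth.

**Continuous dynamics.** During the swing,

$$
D(q)\ddot q+H(q,\dot q)=\begin{bmatrix}0\\ u\end{bmatrix},\tag{1}
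$$

where $D$ is symmetric positive definite and $H$ collects the Coriolis and gravity terms. If $h(q)$ is the height of the swing foot, the domain and the guard are

$$
\mathbb D=\{h\ge0\},\qquad \mathbb S=\{h=0,\ \dot h<0\}.
$$

**Discrete dynamics.** A state $x\in\mathbb S$ jumps to $x^+=\Delta(x)\in\mathbb D$. As in [2, Section 2.1], the impact is rigid: velocities jump, while the configuration is only relabeled. We use just one consequence of this, namely that *the post-impact configuration depends only on the pre-impact configuration*. Solutions are taken to be right continuous.

### 2.2 Hybrid zero dynamics

The output is $e(q)=q^a-q^a_d(q)$, where $q^a_d$ is the desired actuated configuration. With $D$ partitioned according to $(q^u,q^a)$, put

$$
\eta=(e,\dot e),\qquad z=(q^u,\ D_{11}\dot q^u+D_{12}\dot q^a).
$$

We identify the state with $x=(\eta,z)$; see Assumption 2 below. The first block row of (1) contains no input, so

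$$
\dot z=\psi(\eta,z)\tag{2}
$$

with $\psi$ independent of the control.

Let $\mathbb Z=\{x\in\mathbb D:\eta=0\}$. If $\Delta(\mathbb S\cap\mathbb Z)\subset\mathbb Z$, then $\dot z=\psi(0,z)$ and the restriction of $\Delta$ form a hybrid system on $\mathbb Z$. This system is the HZD.

### 2.3 Hybrid periodic orbits

A periodic orbit of the HZD is a solution $z^*(t)$, $0\le t\le T^*$, of $\dot z=\psi(0,z)$ that stays in the domain and satisfies

$$
x^*:=(0,z^*(T^*))\in\mathbb S,\qquad \Delta(x^*)=(0,z^*(0)),
$$

where $T^*>0$. Set $\mathcal O_z=z^*([0,T^*])$ and $\mathcal O=\{0\}\times\mathcal O_z$. Including the endpoint does not affect distances to these sets.

We call the orbit *transverse* if it meets the closed set

$$
\Sigma=\{h=0,\ \dot h\le0\}
$$

only at time $T^*$, when $\dot h<0$. This follows from the conditions of transversality and isolated intersection that [2, Section 2.3] takes from [11, A.6, A.7]. It also allows the swing foot to start on the ground with $\dot h>0$.

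**Definition 1** ([2, Definition 1]). *The set $\mathcal O$ is locally exponentially ultimately bounded (LEUB) if there are $M,\lambda,d>0$ such that, for all $x_0\in\mathbb S$ near $x^*$, the solution with $x(0)=\Delta(x_0)$ satisfies*

$$
\|x(t)\|_{\mathcal O}\le M\exp(-\lambda t)\,\|x(0)\|_{\mathcal O}+d,\qquad t\ge0.
$$

*The orbit $\mathcal O_z$ is locally exponentially stable (LES) if the same holds with $d=0$ for solutions of the HZD, with $x_0\in\mathbb S\cap\mathbb Z$.*

## 3 PD tracking with underactuation

### 3.1 Outputs and control

Let $E=\partial e/\partial q^u$ and $J=\partial e/\partial q^a$. The PD law of [2], with scalar gains $k_p,k_d>0$, is

$$
u=J^Tv,\qquad v=-k_pe-k_d\dot e.\tag{3}
$$

Where $J$ is invertible, $(q^u,e)$ are local configuration coordinates. Multiplying (1) by $J_e^{-T}$ gives

$$
D_e\begin{bmatrix}\ddot q^u\\ \ddot e\end{bmatrix}+H_e=\begin{bmatrix}-E^T\\ \mathbf 1\end{bmatrix}v,
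\qquad
J_e=\begin{bmatrix}\mathbf 1&0\\ E&J\end{bmatrix},\qquad D_e=J_e^{-T}DJ_e^{-1},
$$

where $H_e$ depends only on the state. Eliminating $\ddot q^u$, we obtain

$$
D_s(q)\,\ddot e=b(x)-B_e(q)\,(k_pe+k_d\dot e),\tag{4}
$$

with

$$
D_s=D_{e,22}-D_{e,21}D_{e,11}^{-1}D_{e,12},\qquad B_e=\mathbf 1+D_{e,21}D_{e,11}^{-1}E^T.
$$

The functions $D_s$, $B_e$ and $b$ are smooth and independent of the gains. The matrix $D_s$ is positive definite, being a Schur complement of $D_e$. The matrix $B_e$ is the one in [2, (43)].

### 3.2 Assumptions on the orbit and the outputs

**Assumption 1.** *We have $\Delta(\mathbb S\cap\mathbb Z)\subset\mathbb Z$, and the HZD has a transverse LES periodic orbit $\mathcal O_z$.*

**Assumption 2.** *On a neighborhood of the orbit, $J$ is invertible and $(q,\dot q)\mapsto(\eta,z)$ is a diffeomorphism.*

**Assumption 3.** *The matrix $B_e+B_e^T$ is positive definite on $\mathcal O$.*

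**Remark 1.** These assumptions hold in the setting of [2, Theorem 2]. The first is its hypothesis on the gait. The change of coordinates is part of the model in [2, Section 2.2], and Assumptions 2 and 3.1 of [2] make $J$ and the Jacobian of this change nonsingular. Assumption 3.2 of [2] requires positive definiteness of a $2m\times2m$ matrix whose upper left block is $B_e+B_e^T$. We need only that block. For $m=1$, the condition of [2] on the orbit is $B_e>1/4$, whereas ours is $B_e>0$.

## 4 Main results

Assumptions 1–3 are in force throughout. Put $\omega=1/T^*$. A superscript $+$ denotes evaluation at $\Delta(x)$. The first lemma straightens the zero dynamics and does not involve the controller.

**Lemma 1.** *Near $\mathcal O_z$ there are coordinates $(\theta,p)\in\mathbb R\times\mathbb R^{2l-1}$ in which $\mathcal O_z=[0,1]\times\{0\}$, and for which the following hold with some compact neighborhood $K$ of $\mathcal O$ and some $\gamma\in(1/2,1)$.*

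1. *On $K$, for every input,*
$$
-\tfrac14\le\theta\le\tfrac54,\qquad \tfrac12\omega\le\dot\theta\le2\omega,\qquad |\dot p|\le C|\eta|.
$$

2. *On $K\cap\mathbb D$, we have $\|x\|_{\mathcal O}\asymp|\eta|+|p|+\max\{0,-\theta\}$.*

3. *Every $x\in K\cap\Sigma$ lies in $\mathbb S$ and satisfies $\theta\ge\frac34$, $|\theta^+|\le\frac14$, and*
$$
\begin{aligned}
|e^+|&\le C|e|, & |p^+|&\le\gamma^2|p|+C|\eta|,\\
|\eta^+|&\le C|\eta|,\qquad & |\theta^+|&\le C(|p|+|\eta|).
\end{aligned}\tag{5}
$$

We shrink $K$ so that $B_e+B_e^T$ is positive definite on it, and fix $\mu>0$ with $\mu D_s\succeq4\cdot\mathbf 1$ on $K$. For gains with $k_p\ge k_d$, define

$$
a=\frac{k_p}{k_d},\qquad s=\dot e+ae,\qquad \sigma=(\mu\,s^TD_ss)^{1/2},\qquad Y=\max\{a|e|,\sigma\}.
$$

Then, on $K$,

$$
2|s|\le\sigma\le C|s|,\qquad |\eta|\le a|e|+|\dot e|\asymp Y.\tag{6}
$$

A dot over a maximum denotes its right derivative along the closed loop. This is the largest of the right derivatives of the terms that attain the maximum. We use it only where the maximum is positive, so no norm is differentiated at zero.

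**Lemma 2.** *There are $\kappa_0,C_0>0$ such that, if $a\ge1$ and $k_d\ge\kappa_0a$, then $\dot Y\le-\frac a2Y$ at every point of $K$ where $Y\ge C_0/k_d$.*

We measure the distance to the gait by

$$
\|x\|_a=\big(a^2|e|^2+|\dot e|^2+\|z\|_{\mathcal O_z}^2\big)^{1/2},
\qquad\text{so that}\qquad
\|x\|_{\mathcal O}\le\|x\|_a\le a\|x\|_{\mathcal O}.\tag{7}
$$

**Lemma 3.** *There are $N,\kappa_1>1$ and $\lambda,C_1>0$ such that, if $a\ge\kappa_1$ and $k_d\ge\kappa_1a$, the function*

$$
U=\max\{\,N^{1+\theta}Y,\ \ \gamma^{\theta}|p|,\ \ -\theta/N\,\}\tag{8}
$$

*has the following properties.*

1. *$U^+\le U$ at every $x\in K\cap\mathbb S$ with $\Delta(x)\in K$.*
2. *$\dot U\le-\lambda U$ at every point of $K$ where $U\ge C_1/k_d$.*
3. *$U\asymp\|x\|_a$ on $K\cap\mathbb D$.*

**Main theorem.** The three properties of $U$ give the following result.

**Theorem 1.** *Let the robot of Section 2 satisfy Assumptions 1–3 and be controlled by (3). There are constants $\kappa>1$ and $r,M,\lambda>0$, independent of the gains, with the following property. If*

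$$
\kappa k_d\le k_p\le k_d^2/\kappa,\tag{9}
$$

*then every solution with $x(0)\in\mathbb D$ and $\|x(0)\|_a\le r$ exists for all $t\ge0$ and satisfies*

$$
\|x(t)\|_a\le M\exp(-\lambda t)\,\|x(0)\|_a+\frac{M}{k_d}.\tag{10}
$$

*It has infinitely many impacts, and the time between consecutive impacts lies in $[T^*/4,\,3T^*]$. In particular, $\mathcal O$ is LEUB with ultimate bound $d=M/k_d$.*

**Remark 2.** The gains $k_p=\epsilon^2$, $k_d=k\epsilon$ satisfy (9) whenever $k^2\ge\kappa$ and $\epsilon\ge\kappa k$. Theorem 1 therefore gives [2, Theorem 2], together with the accompanying claim that $d$ can be made arbitrarily small, since $d=O(1/\epsilon)$. That theorem does not specify the size of the initial neighborhood, although [2, Remark 5] suggests a radius of order $\epsilon^{-1/2}$. Our neighborhood has a different shape: its width is of order $1/\epsilon$ in $e$ and of order one in $\dot e$ and $z$. One may also fix $a=\kappa$ and let $k_d\to\infty$. Then $d\to0$ on a fixed neighborhood of $\mathcal O$.

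## 5 Proofs of Lemmas 1–3 and Theorem 1

### Proof of Lemma 1

**Coordinates.** Since $\dot h(x^*)<0$, the set $\{z:h(0,z)=0\}$ is, near $z^*(T^*)$, a hypersurface transverse to $\psi(0,\cdot)$. Parametrize it by $\chi(p)$, with $\chi(0)=z^*(T^*)$. Let $\varphi_t$ be the flow of $\dot z=\psi(0,z)$, ignoring impacts, and consider the flow box map

$$
(\theta,p)\longmapsto\varphi_{(\theta-1)T^*}(\chi(p)).
$$

It sends $(\theta,0)$ to $z^*(\theta T^*)$. Its derivative is invertible at $(1,0)$ by transversality, and hence along $[0,1]\times\{0\}$, because flow maps are local diffeomorphisms. It is injective on this segment, since $z^*(t_1)=z^*(t_2)$ with $t_1<t_2$ would bring the orbit to $x^*$ at time $T^*-t_2+t_1<T^*$. It is therefore a diffeomorphism on a neighborhood of this compact segment.

Write $x=(\eta,\theta,p)$, so that $x^*=(0,1,0)$ and $\Delta(x^*)=(0,0,0)$. Let

$$
K=\{\,|\eta|\le\delta,\ \ -\delta\le\theta\le1+\delta,\ \ |p|\le\delta\,\},
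$$

where $\delta\le1/4$ will be decreased finitely many times. The zero dynamics now reads $\dot\theta=\omega$, $\dot p=0$. Since $|\psi(\eta,z)-\psi(0,z)|\le C|\eta|$, part 1 follows from (2) for small $\delta$.

**The guard.** Near $x^*$ we have $\dot h<0$, $h(0,1,p)=0$ and $\partial h/\partial\theta\le-1/C$. The mean value theorem then gives, near $x^*$,

$$
h\ge0\ \Rightarrow\ \theta-1\le C|\eta|,\qquad\quad h=0\ \Rightarrow\ |\theta-1|\le C|\eta|.\tag{11}
$$

The change of coordinates is bi-Lipschitz on $K$, so

$$
\|x\|_{\mathcal O}\asymp|\eta|+|p|+\max\{0,-\theta,\theta-1\}.
$$

Points of $K$ with $\theta\ge1$ are near $x^*$, so the first implication in (11) yields part 2.

As $\delta\downarrow0$, the compact sets $K\cap\Sigma$ decrease to $\mathcal O\cap\Sigma=\{x^*\}$. For small $\delta$, their points therefore lie in $\mathbb S$ and satisfy (11), $\theta\ge\frac34$ and $|\theta^+|\le\frac14$.

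**Contraction in the HZD.** By hybrid invariance, for small $p$ we can write

$$
\Delta(0,1,p)=(0,\vartheta(p),\rho(p)),\qquad \vartheta(0)=0,\quad\rho(0)=0.
$$

Fix $j\ge1$, take $p$ small enough, and follow the HZD solution from $\Delta(0,1,p)$ for $j$ swings. By (11), each swing ends exactly at $\theta=1$, so it lasts at least $T^*/2$. During the $j$th swing, the last coordinate equals $\rho^j(p)$. The LES property gives

$$
|\rho^j(p)|\le C\exp\big(-\lambda_z(j-1)T^*/2\big)\,|p|,
$$

with $C$ and $\lambda_z>0$ independent of $j$. Hence the powers of the Jacobian $\rho'(0)$ tend to zero, and its spectral radius is less than one. After a linear change of $p$, its operator norm is less than $\gamma^2$ for some $\gamma\in(1/2,1)$. The preceding conclusions persist on a smaller box $K$, on which also $|\rho(p)|\le\gamma^2|p|$.

**The impact.** Let $x=(\eta,\theta,p)\in K\cap\Sigma$. By (11), $x$ is within $C|\eta|$ of the point $(0,1,p)\in\mathbb S$. Since $\Delta$ is locally Lipschitz,

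$$
\big|(\eta^+,\theta^+,p^+)-(0,\vartheta(p),\rho(p))\big|\le C|\eta|.
$$

This proves the bounds on $\eta^+$, $\theta^+$ and $p^+$ in (5).

For the remaining bound, let $x'$ be obtained from $x$ by setting $\dot e=0$ and keeping $e$ and $z$. The two states have the same $(q^u,e)$, and hence the same configuration. Thus $x'\in K\cap\mathbb S$, and the two states have the same $e^+$. Applying the bound on $\eta^+$ at $x'$ gives $|e^+|\le C|e|$. ∎

### Proof of Lemma 2

In terms of $s$, equation (4) becomes

$$
\dot e=-ae+s,\qquad D_s\dot s=-k_dB_es+aD_s\dot e+b.
$$

If $Y=a|e|$, then $|s|\le\sigma/2\le a|e|/2$, and so

$$
\tfrac{d}{dt}|e|\le-a|e|+|s|\le-\tfrac a2|e|.
$$

If $Y=\sigma$, then $|\dot e|\le a|e|+|s|\le2\sigma$. On $K$ we have $s^TB_es\ge|s|^2/C$. Moreover, $b$, $D_s$ and $\dot D_s$ are bounded there independently of the gains, being functions of $(q,\dot q)$ alone. Since $a\ge1$,

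$$
\sigma\dot\sigma=\mu\,s^T\big(D_s\dot s+\tfrac12\dot D_ss\big)\le-c_1k_d\sigma^2+c_2a\sigma^2+c_2\sigma,
$$

with $c_1,c_2>0$ independent of the gains. Take $C_0=2c_2/c_1$ and $\kappa_0=(2c_2+1)/c_1$. For $\sigma\ge C_0/k_d$ and $k_d\ge\kappa_0a$, we obtain

$$
\dot\sigma\le\big(-\tfrac12c_1k_d+c_2a\big)\sigma\le-\tfrac a2\sigma.\qquad∎
$$

### Proof of Lemma 3

Let $N>1$. Until $N$ is fixed, the constants $C$ are also independent of $N$. By (6), (8) and the range of $\theta$, on $K$ we have

$$
|\eta|\le CN^{-1/2}U,\qquad |p|\le CU.\tag{12}
$$

**Discrete dynamics.** At an impact, Lemma 1 gives $\frac12\le\theta-\theta^+\le\frac32$. By (5), (6) and $a\ge1$, we have $Y^+\le CY$. Using (5) and (12), we bound the three terms of $U^+$:

$$
\begin{aligned}
N^{1+\theta^+}Y^+&\le CN^{-1/2}N^{1+\theta}Y\le CN^{-1/2}\,U,\\
\gamma^{\theta^+}|p^+|&\le\gamma^{1/2}\gamma^{\theta}|p|+C|\eta|\le\big(\gamma^{1/2}+CN^{-1/2}\big)U,\\
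-\theta^+/N&\le C(|p|+|\eta|)/N\le CN^{-1}\,U.
\end{aligned}
$$

For large $N$, each right side is at most $U$. This proves part 1.

**Continuous dynamics.** Put $\lambda=\frac\omega4\ln(1/\gamma)$, so that $0<\lambda<\omega$. We differentiate each term of (8) at points where it equals $U>0$, using part 1 of Lemma 1.

If $U=-\theta/N$, then $U\le1/(4N)$, and

$$
\tfrac{d}{dt}(-\theta/N)\le-\omega/(2N)\le-\lambda U.
$$

If $U=\gamma^\theta|p|$, then by (12),

$$
\tfrac{d}{dt}\big(\gamma^\theta|p|\big)\le-2\lambda U+C|\eta|\le\big(-2\lambda+CN^{-1/2}\big)U.
$$

This is at most $-\lambda U$ for large $N$. Fix $N$ so that both this bound and part 1 hold, and set

$$
C_1=N^3C_0,\qquad \kappa_1=\max\{2,\ \kappa_0,\ 4\omega\ln N+2\lambda\}.
$$

If $U=N^{1+\theta}Y\ge C_1/k_d$, then $Y\ge C_0/k_d$, and Lemma 2 gives

$$
\tfrac{d}{dt}\big(N^{1+\theta}Y\big)\le\big(2\omega\ln N-\tfrac a2\big)U\le-\lambda U.
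$$

This proves part 2.

**Size of $U$.** With $N$ fixed, (6) and part 2 of Lemma 1 give, on $K\cap\mathbb D$,

$$
U\asymp a|e|+|\dot e|+|p|+\max\{0,-\theta\}\asymp\|x\|_a.\qquad∎
$$

### Proof of Theorem 1

Condition (9) says that $a\ge\kappa$ and $k_d\ge\kappa a$. In particular, $k_d\ge\kappa^2$. We take $\kappa\ge\kappa_1$, so that Lemma 3 applies.

By (7) and Lemma 3, $\|x\|_{\mathcal O}\le CU$ on $K\cap\mathbb D$. Hence there is $r_0>0$, independent of the gains, such that

$$
\Omega=\{x\in K\cap\mathbb D:\ U(x)\le r_0\}
$$

lies in the interior of $K$. By (5) and (12), we can also arrange that $\Delta(\Omega\cap\mathbb S)\subset K$. Part 1 of Lemma 3 then gives $\Delta(\Omega\cap\mathbb S)\subset\Omega$. Increase $\kappa$ so that $C_1/\kappa^2<r_0$. By part 3 of Lemma 3, there is $r>0$, independent of the gains, such that every $x\in\mathbb D$ with $\|x\|_a\le r$ lies in $\Omega$.

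Consider a solution starting in $\Omega$. As long as it stays in $K\cap\mathbb D$, the function $U$ does not increase at impacts, and it decays at rate at least $\lambda$ whenever it exceeds $C_1/k_d$. Therefore

$$
U(x(t))\le\max\{\exp(-\lambda t)\,U(x(0)),\ C_1/k_d\}\le r_0.\tag{13}
$$

The solution thus stays in $\Omega$ and cannot reach the boundary of $K$. Nor can it leave $\mathbb D$: it would first have to meet $K\cap\Sigma\subset\mathbb S$, where it jumps back into $\Omega$.

On $K$, the phase ranges over an interval of length at most $3/2$ and $\dot\theta\ge\omega/2$. Each swing therefore ends in an impact within time $3T^*$. Between two impacts, the phase rises from at most $1/4$ to at least $3/4$ with $\dot\theta\le2\omega$, which takes time at least $T^*/4$. Hence the solution exists, and (13) holds, for all $t\ge0$.

Part 3 of Lemma 3 turns (13) into (10). Finally, $\Delta$ is continuous and $\Delta(x^*)\in\mathcal O$, so $\|\Delta(x_0)\|_a\le r$ for all $x_0\in\mathbb S$ near $x^*$. For the solutions starting at these points $\Delta(x_0)$, (7) and (10) give

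$$
\|x(t)\|_{\mathcal O}\le Ma\exp(-\lambda t)\,\|x(0)\|_{\mathcal O}+M/k_d.
$$

Thus $\mathcal O$ is LEUB. ∎

## 6 Example

Both Theorem 1 and the proof in [2] tie the two gains together. The following artificial system shows that the assumptions do not yield LEUB for all large pairs $(k_p,k_d)$.

Take $l=m=1$, $D=\mathbf 1$, $H=0$, $e=q^a$ and $h=1-q^u$, with the reset

$$
(q^u,e,\dot q^u,\dot e)\longmapsto(0,2e,1,0).
$$

Then $B_e=1$, and every impact of the HZD lands on the transverse orbit $z^*(t)=(t,1)$, $0\le t\le1$. Assumptions 1–3 hold, as do Assumptions 1–3 of [2].

Let $k_p=k_d/2$. After an impact, the swing lasts one unit of time, and

$$
\ddot e+k_d\dot e+\tfrac12k_de=0,\qquad \dot e(0)=0.
$$

For $k_d>2$, the characteristic roots are real. Write them as $-\nu_1,-\nu_2$, where $\nu_1\to\frac12$ and $\nu_2\to\infty$ as $k_d\to\infty$. One swing followed by one impact multiplies $e$ by

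$$
2\,\frac{\nu_2\exp(-\nu_1)-\nu_1\exp(-\nu_2)}{\nu_2-\nu_1}\ \longrightarrow\ 2\exp(-\tfrac12)>1.
$$

For all large $k_d$, arbitrarily small nonzero post-impact errors therefore grow without bound, and $\mathcal O$ is not LEUB.

## 7 Conclusions

Under Assumptions 1–3, PD control with gains in the range (9) brings a biped that starts near its nominal gait exponentially to within $O(1/k_d)$ of that gait. Once the zero dynamics is straightened, the proof amounts to checking the three terms of (8) along the swing and across the impact. The estimate (10) also gives $\limsup_{t\to\infty}|e|\le M/k_p$ and $\limsup_{t\to\infty}|\dot e|\le M/k_d$, so the torque (3) has an ultimate bound that is independent of the gains. As in [2], the result is local and assumes that the actuators do not saturate.

## References

[1] A. D. Ames, K. Galloway, K. Sreenath, and J. W. Grizzle. Rapidly exponentially stabilizing control Lyapunov functions and hybrid zero dynamics. *IEEE Transactions on Automatic Control*, 59(4):876–891, 2014.

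[2] S. Kolathaya. Local stability of PD controlled bipedal walking robots. *Automatica*, 114, 2020. Numbering follows arXiv:2001.00145.

[3] S. Kolathaya. PD tracking for a class of underactuated robotic systems with kinetic symmetry. *IEEE Control Systems Letters*, 5(3):809–814, 2021.

[4] D. Liberzon, D. Nešić, and A. R. Teel. Lyapunov-based small-gain theorems for hybrid systems. *IEEE Transactions on Automatic Control*, 59(6):1395–1410, 2014.

[5] I. R. Manchester. Transverse dynamics and regions of stability for nonlinear hybrid limit cycles. arXiv:1010.2241, 2010.

[6] A. Mironchenko, G. Yang, and D. Liberzon. Lyapunov small-gain theorems for networks of not necessarily ISS hybrid systems. *Automatica*, 88:10–20, 2018.

[7] B. Morris and J. W. Grizzle. A restricted Poincaré map for determining exponentially stable periodic orbits in systems with impulse effects: Application to bipedal robots. In *IEEE Conference on Decision and Control*, 2005.

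[8] J.-J. E. Slotine and W. Li. On the adaptive control of robot manipulators. *The International Journal of Robotics Research*, 6(3):49–59, 1987.

[9] M. Takegaki and S. Arimoto. A new feedback method for dynamic control of manipulators. *Journal of Dynamic Systems, Measurement, and Control*, 103, 1981.

[10] A. R. Teel, R. Goebel, B. Morris, A. D. Ames, and J. W. Grizzle. A stabilization result with application to bipedal locomotion. In *IEEE Conference on Decision and Control*, 2013.

[11] S. Veer, Rakesh, and I. Poulakakis. Input-to-state stability of periodic orbits of systems with impulse effects via Poincaré analysis. *IEEE Transactions on Automatic Control*, 64(11):4583–4598, 2019.

[12] J. T. Wen and D. S. Bayard. New class of control laws for robotic manipulators. Part 1. Non-adaptive case. *International Journal of Control*, 47(5):1361–1385, 1988.

[13] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek. Hybrid zero dynamics of planar biped walkers. *IEEE Transactions on Automatic Control*, 48(1):42–56, 2003.
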